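# Inferring Mealy Machines without Reset at Optimal Cost for Large Input Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm of Shahbaz and Groz infers a Mealy machine with $n$ states and $k$ inputs from $O(k^2n+kmn^2)$ output queries and at most $n$ equivalence queries, where $m$ bounds the length of counterexamples. It is intended for large input sets and, like its faster successors, it resets the machine before every query. We show that for large input sets the reset can be removed at no asymptotic cost. Our randomized algorithm never resets the machine. In expectation, it asks $O(n)$ equivalence queries and applies $O(kn^3+n^9+n^7m\log^7(knm))$ input symbols. The term $kn^3$ is optimal, even for learners that have a reset. It improves the corresponding term of the reset-free algorithm of Rivest and Schapire by a factor of order at least $n^2$.

## 1 Introduction

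Models of black box components are commonly obtained by active learning, following Angluin [1]. For components with inputs and outputs, Shahbaz and Groz [2] gave the algorithm $L_M^+$. Their main theorem says that each counterexample adds a state to the conjecture while the table stays prefix-closed and suffix-closed. It yields the bound of $O(k^2n+kmn^2)$ output queries. They stress that real systems have far more inputs than states, so that the dependence on $k$ matters most.

Their result assumes that the machine can be reset before each query. Many systems cannot be restarted at will. A learner must then work along one uninterrupted execution, and each test leaves it in a state that it may not know.

In this paper, we remove the reset assumption and make the dependence on $k$ optimal. The number of output queries becomes $O(kn^2+n^8+n^6m\log^7(knm))$, and the number of equivalence queries stays linear. Since consecutive queries can sometimes be merged when there is no reset, we also count input symbols. Their bound is $n$ times the bound on output queries.

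Section 2 recalls the earlier algorithms, and Section 3 fixes the setting. Section 4 describes our table and the experiments that fill it. Section 5 gives the algorithm with its correctness and complexity; the main result is Theorem 2. Section 6 proves the lower bound, and Section 7 concludes.

## 2 Overview of the Existing Algorithms

With a reset, Rivest and Schapire [3] need $O(kn^2+n\log m)$ queries. The algorithms TTT [5] and $L^\#$ [6] have the same bound, and use $O(kmn^2+nm\log m)$ input symbols when $m\ge n$. Lower bounds on queries are given by Balcázar et al. [7] and Kruger et al. [8].

Without a reset, the closest work is again [3]. It uses a *homing sequence* $h$, that is, a string whose output determines the state reached. One copy of the learner is run for each of the up to $n$ outputs of $h$, and $h$ is applied before every query. Even when $h$ is given, this amounts to $O(n^2)$ counterexamples and $O(n(|h|+n+m)(kn^2+n\log m))$ symbols. A shortest homing sequence can have length $\Theta(n^2)$ [12]. When $h$ is unknown, it is built by a randomized procedure. Later methods based on heuristics [9] or SAT solving [10] do not, to our knowledge, improve these worst case guarantees.

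**Table 1.** Bounds on input symbols, restricted to the terms that grow at least linearly with $k$

| Algorithm | Reset | Equivalence queries | Input symbols |
|---|---|---|---|
| $L_M^+$ [2] | yes | $O(n)$ | $O((k^2n+kmn^2)(n+m))$ |
| TTT, $L^\#$ [5, 6] | yes | $O(n)$ | $O(kn^2(n+m))$ |
| Rivest and Schapire [3], $h$ given | no | $O(n^2)$ | $O(kn^3(n^2+m))$ |
| This paper (expected values) | no | $O(n)$ | $O(kn^3)$ |

We use several known ideas. Classification trees, and their refinement along the prefixes of a counterexample, come from Kearns and Vazirani [4]. Binary search in a counterexample, one subtask per homing output, and the random repetition of old queries come from [3]. Choosing at random between checking a state and checking a transition is due to Yannakakis and Lee [11]. The operation Narrow below is the classical way of homing a known machine [12].

## 3 From Resettable to Non-resettable Machines

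The unknown machine is $\mathcal M=(Q,I,O,\delta,\lambda,q_0)$, deterministic and input-enabled, with $|I|=k$ and at most $n$ states, $n\ge2$. The functions $\delta$ and $\lambda$ are extended to strings as usual. The learner knows only $I$. We use the queries of [3].

**Definition 1.** *Let $q$ be the current state of $\mathcal M$. An* output query *$w$ returns $\lambda(q,w)$, leaves the machine in $\delta(q,w)$, and costs $|w|$ symbols. An* equivalence query *submits a Mealy machine $H$ with a start state $r$. The oracle accepts if $\lambda(q,\cdot)=\lambda_H(r,\cdot)$. Otherwise it returns any string on which they differ. This query does not move $\mathcal M$.*

All counterexamples have length at most $m$. If $\mathcal M$ is strongly connected, an accepted conjecture describes all of $\mathcal M$. Otherwise it describes the part that is still reachable.

The obstacle is the cost of homing. There are about $kn^2$ observations to make, and we can afford only $O(n)$ symbols for each. We therefore let the partial model itself keep track of the current state during long experiments. The model may be wrong, in which case experiments fail. Our main contribution is a way to reproduce and analyze frequent failures without a reset, at a cost that is paid for by the experiments that succeed.

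## 4 Inferring Mealy Machines without Reset

Until the end of Section 5.3, the learner is given a number $n\geq 2$ as a presumed bound on $|Q|$.

### 4.1 Observation Table

A *test* is a pair $t=(e,o)\in I^+\times O$. Its result $t(q)$ is $1$ if $\lambda(q,e)$ ends with $o$, and $0$ otherwise. For $a\in I$ we put $a\cdot t=(ae,o)$, so that $(a\cdot t)(q)=t(\delta(q,a))$. A *condition* is a pair $(t,\beta)$ with $\beta\in\{0,1\}$. A state $q$ satisfies it if $t(q)=\beta$.

The learner keeps a binary tree, initially a single leaf, whose inner nodes carry tests. The path to a node $v$ gives the *conditions of $v$*, and $[v]$ is the set of states that satisfy them all. Each state belongs to $[c]$ for exactly one leaf $c$, called its *class*.

The table has one *entry* $(c,a)$ for each leaf $c$ and input $a$. It holds an output $o(c,a)$ and a node $v(c,a)$. A *blank* entry has no output, and its node is the root. An entry that is not blank *records* the following conditions:

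- the condition $((a,o(c,a)),1)$;
- the condition $(a\cdot t,\beta)$, for each condition $(t,\beta)$ of $v(c,a)$.

An entry is *closed* if it is not blank and its node is a leaf. Otherwise it is *open*, and its *weight* is the number of leaves in the subtree of its node.

**Definition 2.** *The table is* sound *if $[c]\neq\emptyset$ for every leaf $c$, and each condition recorded by an entry $(c,a)$ is satisfied by some state of $[c]$.*

Different conditions may have different witnesses, and the learner need not be able to reach a witness again. A sound table has at most $|Q|$ leaves.

Initially all entries are blank. The table changes by two operations.

- *Closing* an open entry supplies its output, if it was blank, and replaces its node by a leaf in the subtree of that node.
- *Splitting* a leaf $c$ gives it two children with blank entries. Its test has the form $(a,o)$, or $a\cdot t$ with $t$ already in the tree. The entries of $c$ are discarded, and those whose node is $c$ become open.

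A split preserves soundness if two states of $[c]$ differ on its test. In a sound table, this is so whenever a state of $[c]$ violates a condition recorded by an entry of $c$ and we split by the test of that condition.

The closed entries form a graph on the leaves, with edges $c\xrightarrow{a}v(c,a)$. A *bottom component* is a strongly connected component that no edge leaves. It is *complete* if all entries of its leaves are closed.

**Definition 3.** *The conjecture of a complete bottom component $B$ has state set $B$, transitions $v(c,a)$ and outputs $o(c,a)$. Its start state is the leftmost leaf of $B$.*

An input is a *core input* if it occurs in a test of the tree. A *phase* is a maximal period without a split.

**Lemma 1.** *The following hold as long as the tree has at most $n$ leaves.*

1. *The strings of the tests have length less than $n$, and there are fewer than $n$ core inputs.*
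2. *For each input $a$, the closings of entries $(\cdot,a)$ have total weight at most $4n^2$.*
3. *In one phase, fewer than $2n$ sets of leaves occur as bottom components.*
4. *Fewer than $2n$ conjectures occur altogether.*

*Proof.* (1) There are at most $n-1$ splits. Each puts one input in front of an earlier string or of the empty string.

(2) Fix $(c,a)$. The weight at a closing is one more than the number of inner nodes in the subtree of $v(c,a)$. These sets of inner nodes are disjoint for different closings, and only the first can be empty. Hence the weights sum to less than $2n$. Fewer than $2n$ nodes $c$ are ever created.

(3) In a phase, edges are only added, so strongly connected components only merge.

(4) A complete component keeps its conjecture until one of its leaves is split. Each split destroys at most one conjecture, and at most $n$ remain at the end. ∎

### 4.2 Example

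Let $Q=\{0,1,2\}$. Let input $a$ add one modulo 3, with output $y$ from state 2 and $x$ otherwise. With a single leaf $c$, the entry $(c,a)$ with output $x$ and node $c$ is witnessed by state 0. State 2 violates it, so $c$ can be split by $(a,x)$ into classes $\{0,1\}$ and $\{2\}$. Next, state 0 witnesses an $a$-loop on the class $\{0,1\}$. State 1 violates the condition $((aa,x),1)$ recorded by that loop, which gives the last split. Neither split requires a return to state 0.

### 4.3 Experiments

Let $\bar m$ be the length of the longest counterexample so far, or 1 if there is none. For a sufficiently large absolute constant $C$, put
$$L=\lceil C\ln(kn\bar m)\rceil .$$
Let $g$ be the least integer with $g\ge9(kn)^{1/16}$ and $ng^2\ge L(n+\bar m)$, and put $b=ng^2$. These parameters never decrease.

For each leaf, we list its open entries in a fixed order of $I$. We cut the list greedily into consecutive *batches* of weight at most $b$. All batches of a leaf except the last have weight at least $b-n\ge b/2$. The set $X$ consists of the empty string and all counterexamples received. We shall always have $|X|\le4n$ when an experiment is run.

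An experiment represents its belief about the current class by *tokens* placed on leaves. In an *ordinary step*, an input $a$ is applied and an output $o$ is seen. A token on $c$ then moves to $v(c,a)$ if $(c,a)$ is closed and $o(c,a)=o$. Otherwise it is removed. We use three operations.

- **Run$(t)$**, for a test $t$ of the tree, applies the string of $t$. It removes the tokens that started on a leaf with a condition on $t$ that contradicts the result. It moves the other tokens by ordinary steps.
- **Narrow** runs the test at the lowest common ancestor of two occupied leaves, as long as two leaves are occupied. Each such Run removes a token.
- **Go$(c)$** is used when one leaf is occupied. It follows a shortest path of the graph to $c$ by ordinary steps.

An experiment *fails*, and stops, when no token is left at the end of an operation or of one of the other actions below. If it reaches its end without failing, it *succeeds*.

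**Locating.** Put a token on every leaf and Narrow. By a fixed rule, select a bottom component $B$ reachable from the occupied leaf. If $B$ is complete, let $c$ be its leftmost leaf. Otherwise draw one of the batches of $B$ uniformly, and let $c$ be its leaf. Then Go$(c)$.

If $B$ is not complete, the experiment continues with guessing and checking.

**Guessing.** Treat the entries $(c,a)$ of the batch in turn. Let $U$ be the set of leaves of $B$ in the subtree of $v(c,a)$. Perform the following pass once, and repeat it until $|U|=1$.

1. Apply $a$, and replace all tokens by one token named $u$ on each $u\in U$. We call this a *special step*.
2. Narrow, and Go$(c)$.
3. Let $U$ be the set of names of the surviving tokens.

Let $u_a$ be the last element of $U$, and let $o_a$ be the output of the first special step.

**Checking.** Closing the entries of the batch with these values would record at most $b$ new conditions. List them, with repetitions so as to have exactly $b$ items. Perform 300 independent *sweeps*. A sweep ends when it has drawn every item or has made $4b$ passes. Each pass tosses a fair coin, acts as follows, and ends with Go$(c)$.

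- On heads, Run the test of a uniformly chosen condition of $c$, if $c$ has any.
- On tails, draw uniformly an item not yet drawn in this sweep, say for the entry $(c,a)$. Apply $a$ as a special step, which leaves one token on $u_a$ if the output is $o_a$ and no token otherwise. If the item has the form $(a\cdot t,\beta)$, then Run$(t)$.

If the experiment succeeds, its batch has *passed*.

**Rehearsing.** If $B$ is complete, the experiment instead draws $i\in\{0,\dots,320nL\}$ with probability $p_i$ proportional to $(1+\frac1{160n})^i$. It then makes $i$ passes. Each applies a uniformly chosen string of $X$ by ordinary steps and ends with Go$(c)$. If the experiment succeeds, it *proposes* the conjecture of $B$. The proposal is *premature* if the current state of $\mathcal M$ disagrees with that conjecture on some string of $X$.

Guessing an entry of weight $\omega$ takes $O(\omega)$ queries, because a removed name never returns. All queries have length at most $n$, except for the strings of $X$. As $b\ge L(n+\bar m)$, **every experiment uses $O(b)$ output queries and $O(nb)$ symbols**. Once its random choices, called its *seed*, are fixed, an experiment is determined by the outputs that it sees.

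### 4.4 Successful Experiments

The next two lemmas hold for a random seed and any starting state.

**Lemma 2.** *With probability at least $1-bg^{-150}$, either no batch passes or each new condition of the batch is satisfied by some state of $[c]$.*

*Proof.* Fix an item and a sweep, and condition on everything before that sweep. If the item is drawn in a pass that begins in $[c]$ and does not fail, then it has a witness. If the sweep ends without failure and this has not happened, one of three events has occurred.

First, $4b$ tosses may give fewer than $b$ tails. This has probability at most $e^{-b/2}\le1/g$.

Second, the item may be among the last $ng$ in the random order of drawing. This has probability $ng/b=1/g$.

Third, it may be drawn in a pass that begins outside $[c]$ while more than $ng$ items remain. A state outside $[c]$ violates one of the fewer than $n$ conditions of $c$. So each pass that begins outside $[c]$ fails with probability at least $1/(2n)$, and the expected number of such passes is at most $2n$. While more than $ng$ items remain, each draws our item with probability at most $1/(2ng)$. This event therefore has probability at most $1/g$.

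The total is at most $3/g\le g^{-1/2}$. We multiply over the 300 sweeps and sum over the $b$ items. ∎

**Lemma 3.** $\Pr[\text{premature proposal}]\le\frac1{40}\Pr[\text{proposal}]+4ne^{-L}$.

*Proof.* Condition on the start of rehearsing, and imagine that the passes go on indefinitely. Let $s_i$ be the probability that the first $i$ passes do not fail. Let $z_i$ be the probability that, in addition, the state then disagrees with the conjecture on a string of $X$. From such a state, the next pass fails with probability at least $1/(4n)$. Hence $z_i\le4n(s_i-s_{i+1})$, and summation by parts gives
$$\sum_ip_iz_i\le4n\Big(p_0+\sum_{i\ge1}(p_i-p_{i-1})s_i\Big)\le4np_0+\frac1{40}\sum_ip_is_i .$$
Finally, $p_0\le(1+\frac1{160n})^{-320nL}\le e^{-L}$. ∎

### 4.5 Processing Failed Experiments

A *repair* is one of the following changes to the table.

- **R1.** A leaf is split.
- **R2.** A nonempty set of open entries of one leaf, all with core inputs, is closed. Either it contains all such entries of that leaf, or its weight exceeds $n$.
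- **R3.** An entry of a bottom component is closed to a leaf outside that component.

For the moment, suppose that we can return to the state where a failed experiment began.

**Lemma 4.** *Let the table be sound, and let an experiment with a given seed fail from the state $q$. From its trace and fewer than $nL$ further values $\lambda(q,w)$, with $|w|=O(nb)$, a deterministic procedure finds a repair that preserves soundness.*

*Proof.* Let $q_i$ be the state after the first $i$ inputs of the experiment. Its class is found with fewer than $n$ queries, by appending tests to that prefix. Call position $i$ *right* if a token is then on the class of $q_i$, and *wrong* otherwise. Removals caused by the result of a test are assigned to the first step of that test. Position 0 is right and the last position is wrong. Between a right position and a later wrong one, binary search finds a step from right to wrong.

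*(a) Ordinary steps.* Suppose that a token is on the class $c'$ of a state $p$, and that after an ordinary step with input $a$ it is not on the class of $\delta(p,a)$. The token was not removed by a test result, because $p$ satisfies the conditions of $c'$.

If $(c',a)$ is closed, then $p$ violates one of its recorded conditions, and we obtain R1.

If it is open, then $a$ is a core input, since Go and rehearsing use only closed entries. Take a maximal set, of weight at most $2n$, of open entries of $c'$ with core inputs. Close each such entry $(c',a')$ by reading $\lambda(p,a')$ if it is blank, and descending from its node according to the results of the tests on $\delta(p,a')$. This takes at most $2n$ queries, and $p$ witnesses all new conditions. We obtain R2.

This settles the case where $B$ is complete, since all steps are then ordinary.

*(b) The guessing of one entry.* Suppose that the guessing of $(c,a)$ begins in a state $p\in[c]$. Let $u$ be the class of $\delta(p,a)$. We show how to find a repair if this guessing ends at a wrong position or ends with $u_a\ne u$.

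If $u$ is not in the subtree of $v(c,a)$, then $p$ violates a recorded condition, giving R1. If $u$ is in that subtree but not in $B$, we close the entry to $u$ with witness $p$, giving R3.

Otherwise a token named $u$ is created. From then on, let right and wrong refer to this token alone. The position after the first special step is right, and the end of this guessing is wrong. Find a step from right to wrong. If it is ordinary, use (a). If it is special, it starts in a state $p'\in[c]$ with the name $u$ still alive, so $\delta(p',a)\notin[u]$. Then $p$ and $p'$ differ on a test $a\cdot t$ with $t$ in the tree, giving R1.

*(c) A wrong boundary.* Cut the trace before checking into segments: locating, and the guessing of each entry. The last segment may end in the failure. If we know a wrong boundary of a segment, binary search over the boundaries finds a segment that begins right and ends wrong. If it is locating, a further binary search and (a) apply. Otherwise it begins in $[c]$, and (b) applies.

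*(d) The remaining case.* The failure occurs in checking, which begins at a right position. Find a step of checking from right to wrong. By (a), we may assume that it is special. So some $p'\in[c]$ has $\lambda(p',a)\ne o_a$ or $\delta(p',a)\notin[u_a]$.

Let $p$ be the state where the guessing of $(c,a)$ began. If $p\notin[c]$, use (c). If $p\in[c]$ and $\delta(p,a)\notin[u_a]$, use (b). Otherwise, as $\lambda(p,a)=o_a$, the states $p$ and $p'$ differ on $(a,o_a)$ or on some $a\cdot t$ with $t$ in the tree. This gives R1.

We have made at most three binary searches over $O(nb)$ positions. The number of queries is $O(n\log(nb))$, which is less than $nL$ when $C$ is large. ∎

## 5 Improvements to Mealy Machine Inference

### 5.1 Motivation

Lemma 4 needs repeated access to a state from which an experiment fails. A homing sequence built as in [3] does not provide this. It may lead only to states where the experiments work for a while, although they fail in the states where the learner spends most of its time.

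We therefore home by replaying a random piece of the learner's own behavior. The state reached is then typical, so frequent failures remain frequent. To make the replay identify that state well enough, the behavior includes strings from a *pool* of those that have revealed ambiguities earlier. Replays and new work are chosen by a fair coin, which lets the work pay for the replays.

### 5.2 The Algorithm $L_M^\circ$

The pool $W$ initially contains only the empty string. We shall always have $|W|\le nL$. Two states are *$W$-equivalent* if they give the same output on every string of $W$. Put
$$T=8n^2L,\qquad N=16n^2L^4 .$$

A random *move* is, with probability $1/2$ each, a uniformly chosen string of $W$ or an experiment with a random seed. A random *plan* consists of a uniform $j\in\{0,\dots,T-1\}$, a sequence of $j$ independent moves, and the independent seed of one *final experiment*.

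The algorithm works in *stages*. During a stage, the table, the batches, $W$, $X$ and all parameters are fixed. A stage draws $L$ independent plans and then makes $N$ *rounds*. Each round is one of the following, with probability $1/2$ each.

- **Work.** Perform $T$ new independent moves.
- **Replay.** Choose one of the plans uniformly and perform its moves. Then make one *visit* to the *job* indexed by this plan and the outputs just seen.

Passed batches and proposals count only in work rounds.

A job behaves as if all its visits began in the same state. At its first visit, it runs the final experiment of its plan and stores the input string with its output.

- If the experiment succeeded, every later visit applies this same string again.
- If it failed, the job runs the procedure of Lemma 4, with one query per visit, and stores the answers. It leaves the procedure if it meets an impossible case or would exceed the query bound. Then it makes $nL^2$ visits, each repeating a uniformly chosen stored query. After these, it finishes and *delivers* its repair, if it found one.

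Whenever a job sees two different outputs for the same string, it finishes at once and returns that string as a *conflict*. Visits to finished jobs do nothing.

A stage ends in one of five ways. The first two interrupt it immediately. The others are considered, in order, after round $N$.

- **(A)** A conjecture is proposed. Ask the equivalence query. Stop if it is accepted, and otherwise add the counterexample to $X$.
- **(B)** At least a quarter of the batches of some incomplete bottom component have passed. Close the entries of all passed batches, using the values from the first time each passed.
- **(C)** At least $NT/64$ distinct batches have passed. Close their entries in the same way.
- **(D)** Some job has delivered a repair. Apply one such repair.
- **(E)** For each plan whose jobs have returned a conflict, add one of these conflicts to $W$.

An *attempt* starts from the initial table, pool and set $X$, and repeats stages. It is *abandoned* if a split would create $n+1$ leaves, if ending (E) occurs for the $n$-th time, or if $4n$ counterexamples have been received. These rules enforce the bounds on $|W|$ and $|X|$ announced above.

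### 5.3 Correctness

Assume that $|Q|\le n$, and consider a stage that begins with a sound table. Let $f(q)$ be the probability that the final experiment of a random plan fails when the plan is started from $q$. Call $q$ *good* if $f(q)<1/2$, and *bad* otherwise.

Call a plan *homing* if any two states that give the same outputs on its moves are led by these moves to $W$-equivalent states. A conflict of a homing plan separates two $W$-equivalent states. Adding it to $W$ therefore increases the number of $W$-equivalence classes.

**Lemma 5.** *A random plan is homing with probability at least $3/4$.*

*Proof.* Draw $T$ moves and run them from all states of $Q$. After $j$ moves, partition $Q$ according to the outputs seen. Let $F_j$ be the event that two states in the same part have been led to states that are not $W$-equivalent. Given the first $j$ moves and $F_j$, the next move splits that part with probability at least $1/(2|W|)$. The partition can be refined at most $n-1$ times. Hence $\sum_{j<T}\Pr[F_j]\le2|W|n\le T/4$. ∎

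**Lemma 6.** *Except with probability $n(3/4)^L+2e^{-L}$, the stage has ending (A), (B) or (C), or a job of a homing plan finishes.*

*Proof.* For the analysis, let all $N$ rounds be played even after an interruption, with the data still fixed.

Call a plan *useful for $q$* if it is homing and its final experiment fails when the plan is started from $q$. By Lemma 5, a random plan is useful for a given bad state with probability at least $1/4$. So, except with probability $n(3/4)^L$, every bad state has a useful plan. Fix plans with this property. At least $N/2$ rounds begin in good states, or at least $N/2$ begin in bad states.

*Good states.* Call an experiment of a work round a *repeat* if it draws a batch that has already passed, at a time when fewer than a quarter of the batches of its component have passed. Call it a *hit* if it succeeds and is not a repeat.

A work round from $q$ contains, in expectation, $(T/2)(1-f(q))$ successful experiments and at most $T/8$ repeats. So, given the past, a round from a good state has at least $T/16$ hits in expectation. It never has more than $T$. Apply the Azuma–Hoeffding inequality to the first $N/2$ rounds from good states. The probability that there are so many such rounds, but fewer than $NT/64$ hits, is at most $e^{-N/1024}\le e^{-L}$.

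If the stage is not interrupted, the hits are passes of distinct batches. So $NT/64$ hits imply ending (A), (B) or (C).

*Bad states.* Given the past, a round from a bad state $q$ replays a plan useful for $q$ with probability at least $1/(2L)$. By the Chernoff bound, the probability of having $N/2$ rounds from bad states, but fewer than $N/(8L)$ such replays, is at most $e^{-N/(32L)}\le e^{-L}$.

There are at most $nL$ pairs of a state and a plan. Hence some plan is replayed at least $N/(8nL^2)=2nL^2$ times from one state $q$ for which it is useful. All these replays visit the same job. If the experiment failed at the job's first visit, the job finishes within $nL+nL^2$ visits. If it succeeded, then a replay from $q$ gives a different output on the stored string, since equal outputs would make the experiment succeed there too. The job then finishes with a conflict. ∎

We say that the stage *errs* if one of the following occurs.

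1. The conclusion of Lemma 6 is false.
2. A batch passes in a work round although one of its new conditions has no witness.
3. A job completes its $nL^2$ repetitions without conflict although no single state of $\mathcal M$ agrees with all its stored answers.

By Lemma 2, the second event has probability at most $NTbg^{-150}$. Since $n\le g^{16}$, $L\le g^2$ and $b\le g^{18}$, this is at most $128g^{-58}$. Note also that $kn^2\le g^{32}$.

For the third event, whatever state a visit finds disagrees with one of the at most $nL$ stored answers. So each of the at most $N$ jobs has probability at most $(1-\frac1{nL})^{nL^2}\le e^{-L}$ of causing it.

For large $C$, the stage therefore errs with probability at most $1/(100kn^2)$.

There are at most $4n$ stages with ending (A), $n$ with ending (E), and $n$ that call for a split. Every other stage closes an entry. By Lemma 1(2), an attempt has at most $4kn^2+6n\le7kn^2$ stages.

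A stage that does not err preserves soundness. Indeed, passed batches have witnesses, and a delivered repair is the one that Lemma 4 computes at an actual state. Thus, with probability at least $0.93$, no stage errs. In that case the tree never needs more than $n$ leaves. Moreover, every ending (E) adds a conflict of a homing plan, so it occurs at most $n-1$ times.

It remains to count equivalence queries. Consider two that submit the same conjecture and are not premature. Let the earlier one be asked in state $q$ and return $w$, and let the later one be asked in $q'$. Both states agree with the conjecture on the strings that were in $X$ before $w$. On $w$, only $q'$ does. So adding $w$ strictly refined the partition of $Q$ by outputs on $X$. This can happen at most $n-1$ times. By Lemma 1(4), fewer than $3n$ queries are not premature.

Now sum Lemma 3 over all experiments of work rounds. For large $C$, the terms $4ne^{-L}$ of one stage add up to at most $1/(700kn^2)$. At most $4n$ equivalence queries are asked, so the expected number of premature ones is at most $n/10+0.01$. By Markov's inequality, there are $n$ or more with probability at most $0.11$. Otherwise fewer than $4n$ equivalence queries are asked.

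None of the three reasons for abandoning then applies, and we have proved the following.

**Theorem 1.** *If $|Q|\le n$, then from any starting state and against any oracle, an attempt ends with an accepted conjecture with probability at least $3/4$.*

### 5.4 Complexity

The following counts use only Lemma 1 and the rules for abandoning. They hold for every attempt, even if a stage errs or $n<|Q|$.

A conflict is the input string of one experiment or a query of Lemma 4. Neither contains moves taken from the pool, so every string of $W$ has length $O(nb)$. Hence a stage uses $O(NTb)$ output queries and $O(NTnb)$ symbols.

A stage with ending (C) closes entries of total weight at least $(NT/64-n)b/2\ge NTb/256$. By Lemma 1(2), all these stages together use $O(kn^2)$ output queries and $O(kn^3)$ symbols.

The other endings occur $O(n^2L)$ times, where $L$ now has its final value.

- Endings (A) and (E) and repairs R1 occur $O(n)$ times.
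- A repair R2 that closes all open entries of a leaf with core inputs occurs at most once per leaf and phase. Any other R2 closes weight more than $n$, out of at most $4n^3$ for the core inputs. This gives $O(n^2)$ repairs.
- After a repair R3, the set of leaves concerned is not a bottom component again in that phase. By Lemma 1(3), this gives $O(n^2)$ repairs.
- For ending (B), fix a phase and a bottom component. Greedy cutting minimizes the number of consecutive batches. So this number does not grow when entries are closed or $b$ increases, and it falls by at least a quarter at each ending (B) caused by this component. It starts at no more than $kn$. By Lemma 1(3), this gives $O(n^2L)$ stages.

Since $NT=128n^4L^5$ and $b=O(n(kn)^{1/8}+L(n+m))$, these stages use
$$O\big(n^8(kn)^{1/8}L^7+n^7mL^7\big)$$
symbols. If $m>(kn)^2$, the second term dominates. Otherwise $L=O(\log(kn))$, and the first term is $O(n^8(kn)^{1/7})$. We have
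$$n^8(kn)^{1/7}=(kn^3)^{1/7}(n^9)^{6/7}\le kn^3+n^9 .$$
Throughout, the bound on output queries is the bound on symbols divided by $n$. All computations take polynomial time.

Finally, the learner need not know $n$. It makes ten attempts with each presumed bound $2,4,8,\dots$, until a conjecture is accepted. Each doubling multiplies the above bounds on queries and symbols by at least $2$ and at most $2^{14}$. Once the presumed bound reaches $|Q|$, all ten attempts are abandoned with probability at most $2^{-20}$, by Theorem 1. The expected totals are therefore geometric sums, dominated by the first presumed bound that is at least $n$. The same holds for the running time, after increasing the constant ten if necessary. This proves our main result.

**Theorem 2.** *Let $\mathcal M$ have at most $n$ states and $k$ inputs, and let counterexamples have length at most $m$. Given only the input set, and without any reset, $L_M^\circ$ stops with probability 1 and outputs a Mealy machine equivalent to the current state of $\mathcal M$. In expectation, it takes polynomial time and uses*

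- *$O(n)$ equivalence queries,*
- *$O(kn^2+n^8+n^6m\log^7(knm))$ output queries, and*
- *$O(kn^3+n^9+n^7m\log^7(knm))$ input symbols.*

For any $n$ and $m$, the last two bounds are $O(kn^2)$ and $O(kn^3)$ once $k$ is large enough. For example, $k\ge n^6$ suffices when $m=O(n)$.

## 6 Optimality

We now show that the term $kn^3$ cannot be reduced. Hiding many transitions whose targets can be tested only one at a time is the idea behind the query lower bounds of [7, 8]. We add a delay, so that every test costs $\Omega(n)$ symbols.

**Theorem 3.** *There is a constant $\gamma>0$ with the following property for all $k\ge3$ and $n\ge33$. Suppose that a randomized learner infers every strongly connected machine with at most $n$ states, $k$ inputs and two outputs, using at most $\gamma kn/\log(kn)$ equivalence queries in expectation. Then, for some such machine and oracle, it applies at least $\gamma kn^3$ symbols in expectation. This holds even if it may reset the machine for free.*

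*Proof.* Let $h=\lfloor n/3\rfloor$ and $D=h(k-2)$. The inputs are $x$, $r$, and a set $I'$ of $k-2$ others. For each of the $h^D$ functions $F:\mathbb Z_h\times I'\to\mathbb Z_h$, we define a machine. Its states are $d_1,\dots,d_h$, together with $s_j$ and $t_j$ for $j\in\mathbb Z_h$. The initial state is $d_1$.

- Every input takes $d_j$ to $d_{j+1}$ for $j<h$, and takes $d_h$ to $s_0$.
- The input $r$ takes $s_j$ to $s_{j+1}$ and $t_j$ to $t_{j+1}$.
- The input $x$ takes $s_j$ to $s_0$ and $t_j$ to $d_1$.
- An input $a\in I'$ takes $s_j$ to $t_{F(j,a)}$ and fixes $t_j$.

All outputs are 0, except that $x$ gives 1 in $t_0$. The machine is strongly connected.

Call an application of $x$ in a state $t_j$ a *probe*. The learner's own actions determine when a probe occurs and which equation $F(j,a)=-i$ it tests. Each probe requires its own passage through $d_1,\dots,d_h$, and so costs at least $h$ symbols.

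The string $x^{h+1}$ takes every state to $s_0$. The oracle returns the first of the $Dh$ strings $x^{h+1}r^jar^ix$, with $0\le i,j<h$, on which the last output of the conjecture is wrong, if there is one. Cut the run at the first conjecture for which there is none. That conjecture determines $F$.

Put $\tau=\lfloor Dh/11\rfloor\ge D$ and $E=\lfloor D/\log_2(Dh+1)\rfloor\ge1$, and fix the learner's random choices. A cut run with at most $\tau$ probes and $E$ equivalence queries is determined by two data. One is its list of counterexamples. The other is the set of serial numbers of those probes that give 1 for the first time for their pair $(j,a)$. The number of such runs is therefore at most
$$(Dh+1)^E\sum_{i\le D}\binom{\tau}{i}\le2^D(e\tau/D)^D\le(h/2)^D .$$
So the learner stays within these limits for at most a fraction $2^{-D}$ of the functions $F$.

If it used at most $E/4$ equivalence queries and $\tau h/4$ symbols in expectation for every $F$, Markov's inequality would keep it within the limits with probability at least $1/2$. This is a contradiction. As $E=\Omega(kn/\log(kn))$ and $\tau h=\Omega(kn^3)$, the theorem follows. ∎

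## 7 Conclusion and Perspectives

For the large input sets that motivated Shahbaz and Groz, inferring a Mealy machine with $O(n)$ equivalence queries takes $\Theta(kn^3)$ input symbols without a reset, and a reset cannot lower this order. In that range the reset assumption can be dropped, and the length of counterexamples disappears from the leading term.

The result is asymptotic, and we have not optimized its constants. Because of the additive terms, the symbol bound improves on that of Rivest and Schapire only when $k$ exceeds roughly $n^4$. The linear bound on equivalence queries holds for every $k$. It remains open how far the additive terms can be reduced, and whether randomization can be avoided.

## References

1. Angluin, D.: Learning regular sets from queries and counterexamples. Information and Computation 75(2), 87–106 (1987)
2. Shahbaz, M., Groz, R.: Inferring Mealy machines. In: FM 2009. LNCS, vol. 5850, pp. 207–222. Springer (2009)
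3. Rivest, R.L., Schapire, R.E.: Inference of finite automata using homing sequences. Information and Computation 103(2), 299–347 (1993)
4. Kearns, M.J., Vazirani, U.V.: An Introduction to Computational Learning Theory. MIT Press (1994)
5. Isberner, M., Howar, F., Steffen, B.: The TTT algorithm: a redundancy-free approach to active automata learning. In: RV 2014. LNCS, vol. 8734, pp. 307–322. Springer (2014)
6. Vaandrager, F., Garhewal, B., Rot, J., Wißmann, T.: A new approach for active automata learning based on apartness. In: TACAS 2022. arXiv:2107.05419
7. Balcázar, J.L., Díaz, J., Gavaldà, R., Watanabe, O.: Algorithms for learning finite automata from queries: a unified view. In: Advances in Algorithms, Languages, and Complexity, pp. 53–72. Kluwer (1997)
8. Kruger, L., Garhewal, B., Vaandrager, F.: Lower bounds for active automata learning. In: ICGI 2023. PMLR, vol. 217, pp. 157–180 (2023)
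9. Groz, R., Brémond, N., Simão, A., Oriat, C.: hW-inference: a heuristic approach to retrieve models through black box testing. Journal of Systems and Software 159 (2020)
10. Petrenko, A., Avellaneda, F., Groz, R., Oriat, C.: FSM inference and checking sequence construction are two sides of the same coin. Software Quality Journal 27 (2019)
11. Yannakakis, M., Lee, D.: Testing finite state machines: fault detection. Journal of Computer and System Sciences 50(2), 209–227 (1995)
12. Hibbard, T.N.: Least upper bounds on minimal terminal state experiments for two classes of sequential machines. Journal of the ACM 8(4), 601–612 (1961)
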